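\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate}

\def\ci{\perp\!\!\!\perp}
\newcommand{\D}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cop}{\mathcal{K}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Pointwise conditional independence for max-stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a max-stable random vector with standard Fr\'echet margins whose density and marginal densities are positive and continuous. We ask at which individual values of one subvector the other components can be conditionally independent. Conditional independence at just two values on a common ray is shown to force independence. For compact sets of values this is the only obstruction. Indeed, on a compact set that meets each ray at most once, every continuous family of copulas with positive continuous densities on the closed cube is the family of conditional copulas of such a vector, no two of whose components are independent. We also show that such a vector is a simplified vine if and only if it splits into independent blocks of size at most two.
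\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{conditional independence} $X_A \ci X_B \mid X_C$ of two subvectors of a random vector $X=(X_i)_{i\in I}$ given a third is a statement about a whole family of distributions: the law of $(X_A,X_B)$ given $X_C=x$ has to be a product for almost every $x$. When the statement fails, the product form may still hold at particular values $x$. One then speaks of \emph{context-specific} independence.

This article concerns \emph{simple max-stable} vectors, that is, max-stable vectors with a finite index set $I$ and margins $\exp(-1/z_i)$. Their distribution functions are
\[
G(z)=\exp(-V(z)),\qquad V(z)=\Lambda\{y: y\not\le z\},\qquad z\in(0,\infty]^I,
\]
where the \emph{exponent measure} $\Lambda$ on $[0,\infty)^I\setminus\{0\}$ is homogeneous of order $-1$ \citep[Chapter~5]{res08}. Operations on vectors are componentwise, and $V^A$ denotes the exponent function of $X_A$.

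\citet{ps16} discovered that, in the presence of a positive continuous density, $X_A \ci X_B \mid X_C$ forces $X_A \ci X_B$. Subsequent work on graphical models for extremes has gone around this obstacle in two ways. \citet{eh20} and \citet{eis22} formulate conditional independence for the exponent measure instead of the law of $X$. \citet{aklt22} keep the classical notion and describe it, including its context-specific form, for max-linear Bayesian networks, which in general have no density. The following question seems not to have been asked. \emph{If $X$ has a density and $X_A$ and $X_B$ are dependent, at which values of $X_C$ can they nevertheless be conditionally independent?}

To give individual values a meaning, we call $X$ \emph{regular} if it has a density $g$ on $(0,\infty)^I$ such that $g$ and all marginal densities $g^A$ obtained from it by integration are positive, finite and continuous. This is the setting of \citet{ps16}, with the continuity of the marginal densities made explicit. It includes the asymmetric logistic model with a density \citep{tawn90} and the non-degenerate model of \citet{hr89}.

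Throughout, $I$ is the disjoint union of a set $C$ with $k\ge1$ elements and a set $D$ with $n\ge2$ elements, and points are written as $(x,u)$ accordingly. The law of $X_D$ given $X_C=x$ is the one with density $g(x,u)/g^C(x)$. Its distribution function is $G(u\mid x)$, with margins $G(u_A\mid x)$ for $A\subset D$, and its copula is the \emph{conditional copula at $x$}. A \emph{ray} is a set $\{sx:s>0\}$ with $x\in(0,\infty)^C$.

Our first result says that two conditional laws on one ray determine the unconditional law of $X_D$.

\begin{theorem}\label{thm:two}
Let $X$ be a regular simple max-stable vector, $x\in(0,\infty)^C$ and $t>1$. For all non-empty $A\subset D$ and $u_A\in(0,\infty)^A$,
\begin{equation}\label{eq:recover}
V^A(u_A)=\lim_{\eps\downarrow0}\ \frac{\eps}{t-1}\,\log\frac{G(\eps u_A\mid x)}{G(\eps u_A/t\mid x/t)}.
\end{equation}
Consequently, if disjoint subvectors $X_{A_1},\dots,X_{A_\ell}$ of $X_D$ are independent given $X_C=x$ and given $X_C=x/t$, then they are independent. It is even sufficient that, for $z=x$ and $z=x/t$,
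\begin{equation}\label{eq:bounded}
\sup_{u}\Big|\log G(u_{A_1\cup\dots\cup A_\ell}\mid z)-\sum_{i=1}^\ell\log G(u_{A_i}\mid z)\Big|<\infty .
\end{equation}
\end{theorem}

One might expect that a single value suffices, or at least sufficiently many values on different rays. Our main result shows the opposite: across rays, the conditional dependence can be prescribed almost at will. Call $S\subset(0,\infty)^C$ \emph{transversal} if it meets each ray at most once. Let $\cop$ be the set of copula densities that are positive and continuous on the closed cube $[0,1]^D$, equipped with the supremum norm.

\begin{theorem}\label{thm:free}
Let $S\subset(0,\infty)^C$ be compact and let $x\mapsto c_x$ be a continuous map from $S$ to $\cop$. The following are equivalent.
\begin{enumerate}[(i)]
\item The set $S$ is transversal.
\item There is a regular simple max-stable vector, no two of whose components are independent, such that the conditional copula at every $x\in S$ has density $c_x$.
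\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}. We first discuss their consequences and their scope.

\medskip
(a) For compact sets, the opening question has a complete answer. Fix disjoint non-empty $A,B\subset D$, and let $Z(X)$ be the set of all $x$ such that $X_A$ and $X_B$ are independent given $X_C=x$.

\begin{corollary}\label{cor:sets}
A compact set $S\subset(0,\infty)^C$ equals $Z(X)$ for some regular simple max-stable vector $X$ with dependent $X_A$ and $X_B$ if and only if $S$ is transversal. There is also such a vector for which $Z(X)$ meets every ray exactly once.
\end{corollary}

Compactness cannot be weakened to closedness when $k\ge2$; see the remark after Lemma~\ref{lem:scaling}.

\medskip
(b) A measurable transversal set has Lebesgue measure zero. Theorem~\ref{thm:free} is therefore compatible with the theorem of \citet{ps16}. By Theorem~\ref{thm:two}, the hypothesis of that theorem is needed at two points only. By Corollary~\ref{cor:sets}, one point on every ray is not enough.

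\medskip
(c) At individual values, every Markov structure occurs.

\begin{example}
Take any graph with vertex set $D$ and edge set $\mathcal E$, and the probability density on $[0,1]^D$ proportional to $\exp(\sum_{\{i,j\}\in\mathcal E}s_is_j)$. Its copula density belongs to $\cop$. Two of its coordinates are conditionally independent given the others precisely when they are not adjacent. Hence, for each compact transversal $S$, there is a regular max-stable vector such that $X_D$ given $X_C=x$ is a Markov random field with exactly this graph for all $x\in S$.
\end{example}

(d) Theorem~\ref{thm:two} leaves open whether a conditional copula outside $\cop$ can stay fixed along a ray. For pairs, this happens only for trivial reasons.

\begin{theorem}\label{thm:ray}
Let $X$ be a regular simple max-stable vector and $D=\{a,b\}$. Suppose that, for one $x\in(0,\infty)^C$, the conditional copulas at the points $x/t$, $t\ge1$, all equal the same copula $K$. Then $X_D\ci X_C$, or else $K$ is the independence copula and $X_a\ci X_b$.
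\end{theorem}

(e) A regular vine \citep{bc02} selects certain triples $(a,b\mid C)$ of two indices and a conditioning set. A law is a \emph{simplified vine} if, for some regular vine, none of the corresponding conditional copulas depends on the conditioning value.

\begin{corollary}\label{cor:vine}
A regular simple max-stable vector is a simplified vine if and only if it splits into independent subvectors with at most two components each.
\end{corollary}

\citet{sjc13} treated this question for Archimedean copulas and normal scale mixtures. In the concluding section of their arXiv version they assert, without proof, that extreme value copulas without independent subcomponents are not simplified, and they point to the lower tail of the conditional copula in dimension three. Corollary~\ref{cor:vine} confirms their assertion for regular laws in all dimensions from three on. For exponent measures the situation is different, and several standard models do satisfy the simplifying assumption \citep{kls23}.

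\medskip
Section~\ref{sec:prep} states the auxiliary results, among them the construction behind Theorem~\ref{thm:free}. All proofs are collected in Section~\ref{sec:proofs}.

\section{Preparatory results on conditional distributions}\label{sec:prep}

For $J\subset I$, let $\partial_J$ denote differentiation once in each variable indexed by $J$, and put $V_J=\partial_JV$ and $G_J=\partial_JG$. Omitted coordinates of $u$ are set to $\infty$. Write $\Pi(J)$ for the set of partitions of $J$.

\begin{lemma}\label{lem:regular}
A simple max-stable vector is regular if and only if each $V_J$, $J\subset I$, exists and is continuous on $(0,\infty)^J\times(0,\infty]^{I\setminus J}$, and $G_I>0$. In this case, for $J\neq\emptyset$, the function $-V_J$ is non-negative and non-decreasing in the variables outside $J$, and
\begin{equation}\label{eq:faa}
G_J=e^{-V}\sum_{\pi\in\Pi(J)}\ \prod_{J'\in\pi}(-V_{J'}).
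\end{equation}
\end{lemma}

Now let $X$ be regular. We write points in the domain of $\Lambda$ as $(y,v)$, with $y$ indexed by $C$ and $v$ by $D$, and set
\begin{align*}
M(x,u)&:=V(x,u)-V^C(x)=\Lambda\{y\le x,\ v\not\le u\},\\
W_j(x,u)&:=\sum_{\pi\in\Pi(C),\,|\pi|=j}\ \prod_{J\in\pi}\big(-V_J(x,u)\big),\qquad j=1,\dots,k.
\end{align*}
The functions $M$ and $W_j$ are homogeneous of orders $-1$ and $-(k+j)$. Since $G(u\mid x)=G_C(x,u)/G_C(x,\infty)$, equation \eqref{eq:faa} gives, for $t>0$,
\begin{equation}\label{eq:cond}
G(u/t\mid x/t)=e^{-tM(x,u)}R_t(x,u),\qquad
R_t(x,u):=\frac{\sum_{j=1}^kt^jW_j(x,u)}{\sum_{j=1}^kt^jW_j(x,\infty)}>0.
\end{equation}
For $t=1$ this is the known formula for conditional distributions of max-stable laws \citep[cf.][]{de13}. The idea of playing the exponential factor off against the rational one is due to \citet{ps16}, who let $t\to\infty$. For Theorem~\ref{thm:two} we keep $t$ fixed and let $u\to0$. This is possible because the bound in part a) below does not depend on $u$.

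\begin{lemma}\label{lem:scaling}
Let $X$ be regular and $x\in(0,\infty)^C$.
\begin{enumerate}[a)]
\item For all $t\ge1$ and $u\in(0,\infty]^D$,
\[
|\log R_t(x,u)-\log R_1(x,u)|\le(k-1)\log t .
\]
\item As $\min_iu_i\to\infty$, we have $\sup_{t>0}|\log R_t(x,u)|\to0$.
\item For non-empty $A\subset D$ and $u_A\in(0,\infty)^A$, as $\eps\downarrow0$,
\[
M(x,\eps u_A)=\eps^{-1}V^A(u_A)-m_A+o(1),
\]
where $m_A:=\Lambda\{y\not\le x,\ v_A\neq0\}\le V^C(x)$.
\end{enumerate}
\end{lemma}

\begin{remark}
Suppose that $Z(X)$ contains points $x_i/t_i$ with $x_i\to x\in(0,\infty)^C$ and $t_i\to\infty$. Put $d(x,u)=M(x,u_A)+M(x,u_B)-M(x,u_{A\cup B})$, the function called $d_{A,B}$ by \citet{ps16}. By \eqref{eq:cond} and part a), $t_id(x_i,u)=O(\log t_i)$ for each $u$. Hence $d(x,\cdot)=0$, and part c) gives $X_A\ci X_B$. For $k\ge2$ such points can form a transversal set that is closed in $(0,\infty)^C$.
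\end{remark}

We turn to the construction. Let $\|\cdot\|$ be the maximum norm and $\Omega:=\{\omega\in(0,1]^C:\|\omega\|=1\}$. For $\gamma\ge1$, let $\cop_\gamma$ be the convex set of all $c\in\cop$ with $1/\gamma\le c\le\gamma$.

\begin{proposition}\label{prop:surface}
For every $\gamma\ge1$ and $r_0>0$ there is a continuous function $h:\Omega\to(0,\infty)$ with the following property. Let $\theta>1$, let $r:\Omega\to(0,\infty)$ be continuous with
\[
r\ge\max\big(r_0,\ h/(\theta-1)\big),
\]
and let $\omega\mapsto c_\omega$ be a continuous map from $\Omega$ to $\cop_\gamma$. Then there is a regular simple max-stable vector such that
\begin{enumerate}[a)]
\item $X_C$ is logistic, with $V^C(x)=(\sum_{j\in C}x_j^{-\theta})^{1/\theta}$;
\item $\Lambda$ is concentrated on $(0,\infty)^I$, so that no two components are independent;
\item for every $\omega\in\Omega$, the conditional copula at $r(\omega)\omega$ has density $c_\omega$.
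\end{enumerate}
\end{proposition}

The idea is easiest to describe in the Poisson picture of \citet{de13}. The vector $X$ is the maximum of a Poisson process with intensity $\Lambda$. Given $X_C=x$, some points attain the coordinates of $x$, and the other points contribute the positively dependent factor $e^{-M}$ in \eqref{eq:cond}. We arrange that, with high probability, a single point attains all of $x$. We then give the $D$-coordinates of that point the dependence needed to cancel $e^{-M}$ and leave the prescribed copula. By homogeneity, this choice can be made only once on each ray. It also changes the law of all other points, so the construction becomes a fixed point problem.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $X$ be regular. By Scheff\'e's lemma, $z_J\mapsto g(z_J,\cdot)$ is continuous in $L^1$. Hence $z\mapsto\int_{z'\le z_{I\setminus J}}g(z_J,z')\,\D z'$ is continuous on $(0,\infty)^J\times(0,\infty]^{I\setminus J}$. By Fubini's theorem these functions are the successive derivatives $G_J$. In particular $G_I=g>0$, and $V=-\log G$ has the asserted derivatives.

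Now suppose that the $V_J$ exist and are continuous as stated, and that $G_I>0$. For $J\ne\emptyset$, the increment of $-V$ over a box in the variables $z_J$ is the $\Lambda$-measure of the product of this box with $[0,z_{I\setminus J}]$. This gives the sign and the monotonicity of $-V_J$. The chain rule gives \eqref{eq:faa}. For $i\notin J$, the sum in \eqref{eq:faa} stays bounded as $z_i\downarrow0$, while $e^{-V}\le e^{-1/z_i}$. Thus $G_J\to0$, and $G_J(z)$ is the integral of $G_{J\cup\{i\}}$ over $(0,z_i)$ in the $i$th variable, at every $z$. It follows that $G_I$ is a density whose marginal densities are the continuous functions $G_J(z_J,\infty)$. They are positive because $G_I$ is.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
a) All $W_j$ are non-negative. Passing from $1$ to $t$ therefore multiplies the numerator and the denominator of $R_t$ by factors in $[t,t^k]$.

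b) Since $W_j(x,u)\le W_j(x,\infty)$, we have
\[
1\ge R_t(x,u)\ge\min_{j:\,W_j(x,\infty)>0}\frac{W_j(x,u)}{W_j(x,\infty)}.
\]
The right-hand side tends to $1$ by Lemma~\ref{lem:regular}.

c) We have $V^A(\eps u_A)-M(x,\eps u_A)=\Lambda\{y\not\le x,\ v_A\not\le\eps u_A\}$, which increases to $m_A$ as $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:surface}]
We shall choose an exponent $\beta>2$ in Step~3 and the function $h$ in Step~4. Both depend only on $k$, $n$, $\gamma$ and $r_0$.

\medskip\noindent
\emph{Step 1: the logistic law.}
Let $U(x)=(\sum_jx_j^{-\theta})^{1/\theta}$. For non-empty $J\subset C$, differentiation gives
\[
\lambda_J(x):=-\partial_JU(x)=\alpha_{|J|}\,U(x)^{1-|J|\theta}\prod_{j\in J}x_j^{-\theta-1},
\qquad \alpha_m:=\prod_{i=1}^{m-1}(i\theta-1).
\]
The logistic exponent measure is concentrated on $(0,\infty)^C$ with density $\lambda:=\lambda_C$, and
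\[
\lambda_J(x)=\int_{y_{C\setminus J}\le x_{C\setminus J}}\lambda(x_J,y_{C\setminus J})\,\D y_{C\setminus J}.
\]
Let $Q_J(x,\cdot)$ be the probability measure on $\{y:y_J=x_J,\ y\le x\}$ with density $\lambda(y)/\lambda_J(x)$ in the free coordinates. In particular, $Q_C(x,\cdot)$ is the point mass at $x$. By Scheff\'e's lemma, these densities depend continuously in $L^1$ on $x\in(0,\infty)^J\times(0,\infty]^{C\setminus J}$. Consequently, integrating a bounded jointly continuous function of $y$, $x$ and further parameters against $Q_J(x,\D y)$ gives a continuous function.

For $\pi\in\Pi(C)$ put
\[
q_\pi(x):=\frac{\prod_{J\in\pi}\lambda_J(x)}{\lambda(x)},\qquad q(x):=\sum_{\pi\neq\{C\}}q_\pi(x).
\]
Since $\alpha_{l+m}\ge(\theta-1)\alpha_l\alpha_m$ and $U(x)\le k/\min_jx_j$,
\begin{equation}\label{eq:qpi}
q_\pi(x)\le\Big(\frac{k}{(\theta-1)\min_jx_j}\Big)^{|\pi|-1}.
\end{equation}
Finally, $\int_{\|y\|>s}\lambda(y)\,\D y=k^{1/\theta}/s$. So the image of $\lambda(y)\,\D y$ under $\|\cdot\|$ has a density bounded by $ks^{-2}$, whatever the value of $\theta$.

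\medskip\noindent
\emph{Step 2: the fixed point equation.}
For $p\in[0,\infty)^D$ put
\[
|p|:=\sum_ip_i,\qquad w(p):=\exp\big(\sqrt{|p|}-|p|\big)\le2 .
\]
Let $\mathcal B$ be the Banach space of functions $\phi(\omega,p)$ on $\Omega\times[0,\infty)^D$ whose derivatives $\partial_L\phi$ in $p$ exist and are jointly continuous for all $L\subset D$, including $L=\emptyset$, and for which
\[
\|\phi\|_*:=\max_{L\subset D}\ \sup_{\omega,p}\frac{|\partial_L\phi(\omega,p)|}{w(p)}<\infty .
\]
Derivatives are one-sided on the boundary. We write $\phi(y,p)$ for $\phi(y/\|y\|,p)$. The set
\[
\mathcal F:=\{\phi\in\mathcal B:\ \|\phi\|_*\le4\gamma,\ \phi(\cdot,0)=1\}
\]
is closed and convex, and it contains $e^{-|p|}$.

In Steps 2--4, $x$ stands for $r(\omega)\omega$, the weights $q$ and $q_\pi$ are evaluated at this point, and $\rho(y):=(\|y\|/\|x\|)^\beta$. Note that $\rho(y)\le1$ for $y\le x$. For $\phi\in\mathcal B$ define
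\begin{align*}
N\phi(\omega,p)&:=\int_{y\le x}\big[\phi(y,0)-\phi(y,\rho(y)p)\big]\lambda(y)\,\D y,\\
\phi_J(\omega,p)&:=\int\phi(y,\rho(y)p)\,Q_J(x,\D y),\qquad
E(\phi):=\sum_{\pi\neq\{C\}}q_\pi\prod_{J\in\pi}\phi_J .
\end{align*}
Our target is $\Psi(\omega,p):=\int_{[0,e^{-p}]}c_\omega(s)\,\D s$. Its derivatives $\partial_L\Psi$ are jointly continuous and satisfy
\begin{equation}\label{eq:psi}
\gamma^{-1}e^{-|p|}\le(-1)^{|L|}\partial_L\Psi\le\gamma e^{-|p|},\qquad L\subset D.
\end{equation}
We shall show that
\begin{equation}\label{eq:T}
T\phi:=(1+q)\,e^{N\phi}\,\Psi-E(\phi)
\end{equation}
defines a contraction of $\mathcal F$.

\medskip\noindent
\emph{Step 3: the main term.}
By the end of Step~1,
\[
\int_{y\le x}\sqrt{\rho(y)}\,\lambda(y)\,\D y
\le k\int_0^{\|x\|}\Big(\frac{s}{\|x\|}\Big)^{\beta/2}\frac{\D s}{s^2}
\le\frac{2k}{r_0(\beta-2)}=:\delta .
\]
For $\psi\in\mathcal B$ we have
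\[
|\psi(y,0)-\psi(y,p)|\le\|\psi\|_*\min(2|p|,4)\le3\|\psi\|_*\sqrt{|p|}.
\]
Together with $\rho^{|L|}\le\sqrt\rho$ for $L\neq\emptyset$, this gives
\begin{equation}\label{eq:N}
|N\psi|\le3\delta\|\psi\|_*\sqrt{|p|},\qquad
|\partial_LN\psi|\le2\delta\|\psi\|_*\quad(L\neq\emptyset).
\end{equation}
Dominated convergence justifies the differentiation and shows that these functions are jointly continuous.

Let $\phi\in\mathcal F$. By the product rule, $e^{-N\phi}\partial_L(e^{N\phi}\Psi)-\partial_L\Psi$ is a sum of terms whose number is bounded in terms of $n$. Each term is $\Psi$ or one of its derivatives, multiplied by at least one factor $\partial_{L'}N\phi$ with $L'\neq\emptyset$. Each such factor is at most $8\gamma\delta$ in modulus. In view of \eqref{eq:psi}, we can therefore fix $\beta$, depending only on $k,n,\gamma,r_0$, so large that $12\cdot2^n\gamma\delta\le1/4$ and
\begin{equation}\label{eq:main}
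\frac1{2\gamma}\,e^{N\phi-|p|}\le(-1)^{|L|}\partial_L\big(e^{N\phi}\Psi\big)\le2\gamma\,e^{N\phi-|p|}
\end{equation}
for all $\phi\in\mathcal F$ and $L\subset D$. By \eqref{eq:N} we then have $|N\phi|\le\frac12\sqrt{|p|}$, and hence $\|e^{N\phi}\Psi\|_*\le2\gamma$.

For $\psi\in\mathcal B$, the product rule, \eqref{eq:N}, \eqref{eq:main} and the inequality $1+s\le2e^{s/2}$ yield
\[
\big\|(N\psi)\,e^{N\phi}\Psi\big\|_*
\le2^n\cdot3\delta\|\psi\|_*\cdot2\gamma\,\sup_{s\ge0}(1+s)e^{-s/2}
\le\tfrac14\|\psi\|_* .
\]
Since $N$ is linear, integration along segments in $\mathcal F$ shows that the map $\phi\mapsto e^{N\phi}\Psi$ is Lipschitz on $\mathcal F$ with constant $1/4$.

\medskip\noindent
\emph{Step 4: the remainder.}
The functions $\partial_L\phi_J$ are jointly continuous by Step~1. Put $\eta:=(\min_j\omega_j)^\beta$. Let $\pi$ have at least two blocks, and for each $J\in\pi$ take a point $y^J\le x$ that agrees with $x$ on $J$. Then $\eta\le\rho(y^J)\le1$ for every block, and $\rho(y^J)=1$ for a block containing a largest coordinate of $x$. Therefore
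\[
\prod_{J\in\pi}w\big(\rho(y^J)p\big)
\le e^{k\sqrt{|p|}-(1+\eta)|p|}
\le e^{k^2/\eta}\,e^{-\sqrt{|p|}-|p|},
\]
where we used $(k+1)s-\eta s^2\le k^2/\eta$ for $s\ge0$.

Applying $\partial_L$ to a product of at most $k$ factors produces at most $k^n$ terms. A difference of two such products telescopes into at most $k$ products, each containing one difference of factors. With
\[
\xi(\omega):=k^{n+1}(4\gamma)^ke^{k^2/\eta},
\]
we thus obtain, for $\phi,\phi'\in\mathcal F$ and $L\subset D$,
\begin{equation}\label{eq:rem}
\begin{aligned}
|\partial_LE(\phi)|&\le q\xi\,e^{-\sqrt{|p|}-|p|},\\
|\partial_LE(\phi)-\partial_LE(\phi')|&\le q\xi\,\|\phi-\phi'\|_*\,e^{-\sqrt{|p|}-|p|}.
\end{aligned}
\end{equation}
Now define
\[
h(\omega):=\frac{4\gamma\,k^{k+1}\,\xi(\omega)}{\min_j\omega_j}.
\]
There are at most $k^k$ partitions of $C$. Hence \eqref{eq:qpi} and $(\theta-1)r\ge h$ imply $q\xi\le1/(4\gamma)$, and in particular $q\le1/4$.

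Combining this with Step~3, we find that $T\phi(\cdot,0)=(1+q)-q=1$ and
\[
\|T\phi\|_*\le\tfrac54\cdot2\gamma+\tfrac14\le4\gamma,\qquad
\|T\phi-T\phi'\|_*\le\big(\tfrac5{16}+\tfrac14\big)\|\phi-\phi'\|_* .
\]
By Banach's theorem, $T$ has a fixed point $\phi\in\mathcal F$. By \eqref{eq:main} and \eqref{eq:rem}, it satisfies
\[
f:=(-1)^n\partial_D\phi\ge\frac1{2\gamma}e^{-\frac12\sqrt{|p|}-|p|}-\frac1{4\gamma}e^{-\sqrt{|p|}-|p|}>0 .
\]
All $\partial_L\phi$ vanish as $|p|\to\infty$, so $\phi(\omega,p)=\int_{p'\ge p}f(\omega,p')\,\D p'$. As $\phi(\omega,0)=1$, each $\phi(\omega,\cdot)$ is the survival function of a positive continuous probability density.

\medskip\noindent
\emph{Step 5: the max-stable law.}
It follows that
\[
F(y,u):=\phi\big(y,(\|y\|/u)^\beta\big),\qquad u\in(0,\infty]^D,
\]
is, for each $y$, the distribution function of a law on $(0,\infty)^D$ with a positive density. Put
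\[
\Lambda(\D y,\D v):=\lambda(y)\,\D y\,F(y,\D v).
\]
This measure is concentrated on $(0,\infty)^I$. It is homogeneous of order $-1$, because $F(sy,su)=F(y,u)$ for $s>0$.

With $p=(\|y\|/u)^\beta$ and $L\ne\emptyset$, the derivatives of $F$ in $u$ satisfy
\[
|\partial_LF(y,u)|\le4\gamma\,w(p)\prod_{i\in L}\frac{\beta p_i}{u_i},
\]
and $1-F(y,u)\le\min(1,8\gamma|p|)$. Thus $1-F$ and all these derivatives are $O(\min(1,\|y\|^\beta))$, uniformly when the coordinates of $u$ are bounded away from zero. This bound is integrable against $\lambda$. In particular $0<\Lambda\{v_i>1\}<\infty$ for $i\in D$. So $\Lambda$ is the exponent measure of a max-stable vector with Fr\'echet margins of index one and exponent function
\[
V(x,u)=U(x)+\int_{y\le x}\big(1-F(y,u)\big)\lambda(y)\,\D y,\qquad (x,u)\in(0,\infty]^I .
\]
By dominated convergence, Fubini's theorem and Step~1,
\begin{align*}
-V_L(x,u)&=\int_{y\le x}\partial_LF(y,u)\,\lambda(y)\,\D y &&(\emptyset\neq L\subset D),\\
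-V_{J\cup L}(x,u)&=\lambda_J(x)\int\partial_LF(y,u)\,Q_J(x,\D y) &&(\emptyset\neq J\subset C,\ L\subset D),
\end{align*}
and these functions have the continuity required in Lemma~\ref{lem:regular}. They are non-negative and $-V_I>0$, so $G_I>0$.

Finally, let $x=r(\omega)\omega$ again and now put $p=(\|x\|/u)^\beta$. Then $F(y,u)=\phi(y,\rho(y)p)$, so that
\[
M(x,u)=N\phi(\omega,p),\qquad -V_J(x,u)=\lambda_J(x)\,\phi_J(\omega,p),\qquad \phi_C=\phi .
\]
Formula \eqref{eq:cond} with $t=1$ and the equation $T\phi=\phi$ give
\[
G(u\mid x)=e^{-N\phi}\,\frac{\phi+E(\phi)}{1+q}=\Psi\big(\omega,(\|x\|/u)^\beta\big).
\]
This distribution function has margins $\exp(-(\|x\|/u_i)^\beta)$ and copula density $c_\omega$. Dividing each $X_i$, $i\in D$, by $\Lambda\{v_i>1\}$ makes the vector simple and changes no conditional copula. The resulting vector is regular by Lemma~\ref{lem:regular}.
\end{proof}

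\begin{proof}[Proof of Theorem~\ref{thm:two}]
By \eqref{eq:cond} and Lemma~\ref{lem:scaling}~a),
\[
\Big|\log\frac{G(\eps u_A\mid x)}{G(\eps u_A/t\mid x/t)}-(t-1)M(x,\eps u_A)\Big|\le(k-1)\log t .
\]
Multiplying by $\eps/(t-1)$ and using Lemma~\ref{lem:scaling}~c) proves \eqref{eq:recover}. Under \eqref{eq:bounded}, apply \eqref{eq:recover} to each $A_i$ and to their union $A$. The bounded terms disappear in the limit, which leaves $V^A=\sum_iV^{A_i}$. This is the joint independence of $X_{A_1},\dots,X_{A_\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
(ii)$\Rightarrow$(i). If a copula has a density in $\cop_\gamma$, each of its margins lies between $1/\gamma$ and $\gamma$ times the corresponding independence copula. Hence \eqref{eq:bounded} holds, for any disjoint sets $A_i$, at every point where the conditional copula has a density in $\cop$. If $S$ had two points on one ray, Theorem~\ref{thm:two} would make the components of $X_D$ independent.

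(i)$\Rightarrow$(ii). We may assume $S\ne\emptyset$. The map $x\mapsto x/\|x\|$ is continuous and injective on $S$, hence a homeomorphism onto a compact set $\Omega_S\subset\Omega$. Write its inverse as $\omega\mapsto r(\omega)\omega$ and put $c_\omega:=c_{r(\omega)\omega}$. By compactness, there are $r_0>0$ and $\gamma\ge1$ such that $r(\omega)\ge r_0$ and $c_\omega\in\cop_\gamma$ on $\Omega_S$.

A continuous map from a closed subset of a metric space into a convex subset of a normed space has a continuous extension to the whole space with values in the same convex set \citep{dug51}. Extend $r$ and $c$ to $\Omega$ in this way, with values in $[r_0,\infty)$ and $\cop_\gamma$. Take $h$ from Proposition~\ref{prop:surface}, and choose $\theta$ with $(\theta-1)r_0\ge\max_{\Omega_S}h$. Replacing $r$ by $\max(r,h/(\theta-1))$ does not change it on $\Omega_S$. Proposition~\ref{prop:surface} now provides the required vector.
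\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
If $X_A$ and $X_B$ are dependent, then $Z(X)$ is transversal by Theorem~\ref{thm:two}.

Conversely, let $S$ be compact and transversal, with set of directions $\Omega_S$. Choose $r$ and $\theta$ as in the preceding proof, with $\gamma=2$. Fix $a\in A$ and $b\in B$, and apply Proposition~\ref{prop:surface} to
\[
c_\omega(s):=1+\tfrac12\operatorname{dist}(\omega,\Omega_S)\,(1-2s_a)(1-2s_b),\qquad\omega\in\Omega .
\]
The distance refers to the maximum norm and is at most $1$. If $S$ is empty, we set it equal to $1$ and take any admissible $r$ and $\theta$.

On the surface $\Sigma=\{r(\omega)\omega:\omega\in\Omega\}$, conditional independence of $X_A$ and $X_B$ then holds exactly at the points of $S$. Suppose that it also held at a point outside $\Sigma$. The ray through this point meets $\Sigma$ in a second point, and \eqref{eq:bounded} holds at both. Theorem~\ref{thm:two} would give $X_A\ci X_B$, contrary to Proposition~\ref{prop:surface}~b). Thus $Z(X)=S$. The same argument with $c_\omega\equiv1$ gives $Z(X)=\Sigma$, which proves the last assertion.
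\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ray}]
Put $\kappa(p):=-\log K(e^{-p_a},e^{-p_b})$. This function is finite and continuous on $[0,\infty)^2$, since conditional densities are positive. We suppress $x$ and write $M_a(u_a)$ and $M_b(u_b)$ for $M(x,u)$ with the other coordinate of $u$ infinite. By \eqref{eq:cond}, the hypothesis says that, for $t\ge1$,
\begin{equation}\label{eq:const}
\kappa\big(tM_a(u_a)-\log R_t(u_a),\ tM_b(u_b)-\log R_t(u_b)\big)=tM(u)-\log R_t(u).
\end{equation}

The function $e^{-M_a}$ is the distribution function of $X_a$ given the event $\{X_C\le x\}$. Hence $M_a$ is a decreasing bijection of $(0,\infty)$, and so is $M_b$. We may thus define $\mu$ on $(0,\infty)^2$ by $\mu(M_a(u_a),M_b(u_b))=M(u)$. Given $p\in(0,\infty)^2$, choose $u$ in \eqref{eq:const} such that $(M_a(u_a),M_b(u_b))=p/t$. Both coordinates of $u$ tend to infinity with $t$, so Lemma~\ref{lem:scaling}~b) yields
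\[
\kappa(p)=\lim_{t\to\infty}t\mu(p/t).
\]
In particular, $\kappa$ is homogeneous of order one.

Next fix $u$, divide \eqref{eq:const} by $t$ and let $t\to\infty$. By Lemma~\ref{lem:scaling}~a), we obtain $\kappa(M_a(u_a),M_b(u_b))=M(u)$. Substitute $u=\eps/p$ and multiply by $\eps$. Lemma~\ref{lem:scaling}~c) gives
\[
\kappa\big(p_a-\eps m_a+o(\eps),\ p_b-\eps m_b+o(\eps)\big)=V^D(1/p)-\eps m_D+o(\eps).
\]
The terms of order zero show that $\kappa(p)=V^D(1/p)$, so $\kappa$ is continuously differentiable on $(0,\infty)^2$. The terms of order $\eps$ then show that
\begin{equation}\label{eq:transport}
m_a\,\partial_a\kappa+m_b\,\partial_b\kappa=m_D\qquad\text{on }(0,\infty)^2 .
\end{equation}

If $m_a=m_b=0$, then $\Lambda\{y\not\le x,\ v\ne0\}=0$. By homogeneity $\Lambda\{y\neq0,\ v\ne0\}=0$, which means $X_D\ci X_C$.

Otherwise, take a linear function $l$ with $l(m_a,m_b)=m_D$. By \eqref{eq:transport}, $\kappa-l$ depends on $p$ only through $m_bp_a-m_ap_b$. This variable ranges over the real line or over an open half-line. As a function of it, $\kappa-l$ is differentiable and positively homogeneous of order one, hence linear. So $\kappa$ is linear, and its boundary values force $\kappa(p)=p_a+p_b$. Thus $K$ is the independence copula, and $V^D(1/p)=\kappa(p)$ gives $X_a\ci X_b$.
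\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vine}]
By the continuity of $G(u\mid x)$, a conditional copula that is constant for almost all $x$ is constant for all $x$. Join $i,j\in I$ by an edge if $X_i$ and $X_j$ are dependent, that is, if $\Lambda$ charges the set where both coordinates are positive. The subvectors indexed by the connected components of this graph are independent. We have to show that $X$ is a simplified vine if and only if no vertex has two neighbours.

If no vertex has two neighbours, number $I$ so that adjacent vertices are consecutive. Use the vine with triples $(i,j\mid\{i+1,\dots,j-1\})$, $i<j$. For $j>i+1$, the indices $i$ and $j$ lie in different components, so the conditional copula is always the independence copula.

For the converse we use induction on $|I|$, the case $|I|\le2$ being trivial. The last triple of a regular vine on $I$ has the form $(a,b\mid I\setminus\{a,b\})$, and the vine contains regular vines on $I\setminus\{a\}$ and on $I\setminus\{b\}$. By induction, no vertex has two neighbours within either of these sets. Suppose that some vertex has two neighbours in $I$. These three vertices must then be $a$, $b$ and a further index $j$. Since $j$ is adjacent to $a$ or $b$, the first alternative of Theorem~\ref{thm:ray} fails. So $X_a$ and $X_b$ are independent, and conditionally independent at every value of the other components. Hence $j$ is adjacent to both, and by the induction hypothesis $\{a,b,j\}$ is a connected component. We may therefore assume that $C=\{j\}$ and $D=\{a,b\}$.

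As $\Lambda\{v_a>0,\ v_b>0\}=0$, we have $M(x,u)=M(x,u_a)+M(x,u_b)$. For $k=1$, formula \eqref{eq:cond} reads $G(u\mid x)=e^{-M}(1-x^2\partial_xM)$. Conditional independence thus amounts to
\[
\partial_xM(x,u_a)\;\partial_xM(x,u_b)=0\qquad\text{for all }x,u_a,u_b .
\]
At $x=1$, one of the two factors, say the first, vanishes identically. By homogeneity it vanishes for all $x$. Then $M(x,u_a)=M(\infty,u_a)=1/u_a$, which means $X_a\ci X_j$, a contradiction.
\end{proof}

\end{document}
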